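# Which Impurity Functions Give Near-Optimal Group Identification?

Claude

*Autonomous unpublished manuscript*

## Abstract

Group Generalized Binary Search, its modified version, EC², ID3 and CART all grow a decision tree by greedily reducing an impurity function. Some of them identify the group of an unknown object at an expected cost within $O(\log(1/\pi_{\min}))$ of optimal, where $\pi_{\min}$ is the least prior probability, while others fail badly. For any fixed number of groups and arbitrary query costs, we characterize the homogeneous, superadditive impurity functions that have this guarantee. We show that weighting the entropy or Gini impurity by any positive power of the node's probability is enough to obtain it. We also find the worst-case ratio of Modified Group GBS and of EC² under arbitrary costs: it is $(\frac34+o(1))\log_2(1/\pi_{\min})$. No impurity function in the above class that vanishes at least almost linearly near pure nodes has a smaller leading constant.

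## 1 Introduction

In medical diagnosis, fault localization and cost-sensitive classification, tests are bought one at a time until the right response to an unknown object becomes clear. A standard model has a set $\Theta$ of $M$ objects, partitioned into $K$ groups, and a collection $Q$ of subsets of $\Theta$ called queries. An object $\theta$ is drawn from a known prior $\Pi$. Asking the query $q$ costs $c(q)>0$ and reveals whether $\theta\in q$. The task of *group identification* is to learn the group of $\theta$ at the least expected cost.

Finding an optimal decision tree is NP-hard [1], so trees are usually grown greedily from the root. When each group is a single object, generalized binary search (GBS) has a logarithmic approximation ratio [2, 3]. For larger groups, the classical choice is the query that most reduces the entropy or the Gini index of the group label, as in ID3 [4], CART [5] and Group GBS (GGBS) [6]. Golovin, Krause and Ray [7] showed that the entropy rule can lose an almost linear factor. They proposed a different rule, EC², and Bellala and Scott [8] proposed Modified GGBS. Both papers state a ratio of $2\ln(1/\pi_{\min})+O(1)$.

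These two bounds were derived from a theorem on adaptive submodular cover [9]. Its proof was later found to be flawed [10], and its statement to be false [11]. The corrected theorem of [12] gives $8\ln(1/\pi_{\min})+O(1)$ for both rules. Other sufficient conditions are also known. Nan, Wang and Saligrama [13] treat supermodular impurity functions under the worst-case cost. Zhang and Gionis [14] obtain a logarithmic ratio by adding balance and pair-separation terms to a classical criterion. Algorithms that also count objects achieve $O(\log M)$ [15, 16]. To our knowledge, none of this work determines which impurity functions are near-optimal, or which of them is best.

In this paper we answer the first question for homogeneous, superadditive impurity functions, and the second under an additional growth condition. We attach to each impurity function a number called its *visibility*. The greedy algorithm has a logarithmic ratio exactly when this number is positive, and for fixed $K$ this can be decided from the gains of single splits (Theorem 1). The characterization yields a simple repair of the classical criteria (Theorem 2). We then compute the exact asymptotic ratio of Modified GGBS and EC² (Theorem 3), and show that it is the best possible among impurity functions that vanish at least almost linearly near pure nodes (Theorem 4). Query costs are arbitrary throughout. Theorem 2 also covers equal costs.

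### 1.1 Notation

Priors are positive, groups may be empty, and at least two groups are nonempty. Objects in different groups are assumed to be separated by some query. For a node $a$ of a tree, $\Theta_a$ is the set of objects reaching $a$ and $\pi_a$ is its probability. If $a$ is internal, $q_a$ is the query asked there. The *mass vector* of a set of objects lists its probability within each group, and $x_a=(\pi_a^1,\dots,\pi_a^K)$ is the mass vector of $\Theta_a$.

For $x\in\mathbb R_{\ge0}^K$ write $|x|=\sum_kx_k$. The unit vectors are $e_1,\dots,e_K$, and vectors are compared coordinatewise. A vector is *pure* if it has at most one nonzero coordinate. A tree *identifies the group* if the mass vectors of all its leaves are pure. Its cost is $c_{\rm avg}(T)=\sum_a\pi_ac(q_a)$, summed over internal nodes, and $T^*$ denotes such a tree of least cost.

## 2 Greedy Algorithms from Impurity Functions

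**Definition 1. (Impurity function)** *A function $F:\mathbb R_{\ge0}^K\to\mathbb R_{\ge0}$ is an impurity function of degree $\alpha$ if it vanishes exactly on the pure vectors, and*

$$F(u+w)\ge F(u)+F(w),\qquad F(tx)=t^\alpha F(x)\quad(t>0).$$

Superadditivity says that splitting a node never increases the total impurity. Homogeneity ensures that the choice of query depends only on the posterior at the current node. No continuity or symmetry is assumed. With $P(x)=\sum_{k<l}x_kx_l$, the rules mentioned above arise as follows.

| Algorithm | $F(x)$ | Degree |
|---|---|---|
| ID3, GGBS | $\sum_kx_k\ln(\lvert x\rvert/x_k)$ | 1 |
| CART | $2P(x)/\lvert x\rvert$ | 1 |
| EC² | $\lvert x\rvert P(x)$ | 3 |
| Modified GGBS | $\lvert x\rvert^3-\sum_kx_k^3$ | 3 |

The *gain* of splitting an impure vector $x$ into $u$ and $x-u$ is

$$\Delta_x(u)=1-\frac{F(u)+F(x-u)}{F(x)}\in[0,1].$$

Write $\Delta_a(q)$ for the gain of the split that $q$ induces on $x_a$. A fair coin flip, which tells us nothing about the group, has gain

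$$h:=\Delta_x(x/2)=1-2^{1-\alpha}.$$

At each impure node $a$, the greedy algorithm maximizes $\Delta_a(q)/c(q)$ over the queries that split $\Theta_a$. Call the resulting tree $\widehat T$. For $n\ge2$, let $R_F(n)$ be the supremum of $c_{\rm avg}(\widehat T)/c_{\rm avg}(T^*)$ over all problems with $\pi_{\min}\ge1/n$. Let $R_F^{\rm eq}(n)$ be the same supremum over problems with equal query costs. All our bounds hold however ties are broken.

The greedy algorithm is misled when a complete solution consists of queries that all look unhelpful at the start. The following quantity measures how far this can go.

**Definition 2. (Visibility)** *The visibility of $F$ is*

$$V(F)=\inf\ \sum_{b}\pi_b\,\Delta_{\rm root}(q_b),$$

*where the infimum is over all problems and all trees that identify the group, and $b$ ranges over the internal nodes of the tree.*

Note that every gain here is evaluated at the root. A single query separating two groups shows that $V(F)\le1$.

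For two groups $k,l$ with $x_k,x_l>0$, and a split $0\le u\le x$, put $\rho_i=u_i/x_i$ and

$$\mathrm{sep}_{kl}(u)=\rho_k(1-\rho_l)+\rho_l(1-\rho_k).$$

This is the probability that the split separates independent random objects of the two groups. Finally, let $\Lambda_F=\sup_{|x|=1}F(x)/\min_{k\ne l}F(e_k+e_l)$, which is finite.

**Theorem 1.** *Fix $K\ge2$ and let $F$ be an impurity function of degree $\alpha$. The following are equivalent.*

*(a) $R_F(n)=O(\log n)$.*

*(b) $V(F)>0$.*

*(c) There is $\mu>0$ such that every impure $x$ has two groups $k\ne l$ with $x_k\ge\mu|x|$, $x_l>0$ and*

$$\Delta_x(u)\ge\mu\,\mathrm{sep}_{kl}(u)\qquad\text{for all }0\le u\le x.$$

*If these conditions fail, then $R_F(n)/\log n\to\infty$. If they hold, then*

$$\Big(\frac{h}{V(F)}-o(1)\Big)\log_2n\ \le\ R_F(n)\ \le\ \frac{\alpha\ln n+1+\ln\Lambda_F}{V(F)}.\tag{1}$$

*Proof.* In Appendix B. □

Condition (c) asks the criterion to reward every split that separates objects of the two groups, even one that carries no information about the label. For $K=2$ the reverse inequality $\Delta_x(u)\le2\alpha\,\mathrm{sep}_{12}(u)$ always holds (Appendix A). Modified GGBS satisfies (a), so we obtain a uniqueness statement: *with two groups, an impurity function has a logarithmic ratio if and only if its gain agrees with that of Modified GGBS up to constant factors.*

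The dependence on $\pi_{\min}$ cannot be replaced by a logarithmic dependence on $M$.

**Proposition 1.** *For every impurity function, the worst-case ratio over problems with at most $M$ objects, with arbitrary priors and costs, is $\Omega(M)$.*

*Proof.* In Appendix B. □

### 2.1 Repairing the Classical Criteria

The impurity functions of degree 1 are the classical ones. They have the form $G(x)=|x|\varphi(x/|x|)$, with $\varphi$ concave on the simplex and zero exactly at its vertices. They have $h=0$ and so violate (c). For $\gamma\ge0$, consider instead

$$F(x)=|x|^\gamma G(x).\tag{2}$$

This is an impurity function of degree $\alpha=1+\gamma$, with $h=1-2^{-\gamma}$.

**Definition 3. (Responsive)** *Let $0<\beta\le1/2$. A degree 1 impurity function $G$ is $\beta$-responsive if $G(x+w)\ge(1+\beta)G(x)$ whenever $x=x_ke_k+w$ with $w_k=0$ and $0<|w|\le\beta|x|$. It is responsive if this holds for some $\beta$.*

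Thus doubling a small minority must increase the impurity by a fixed factor.

**Theorem 2.** *Fix $K\ge2$ and let $F$ be as in (2). The following are equivalent: (a) $R_F(n)=O(\log n)$; (b) $R_F^{\rm eq}(n)=O(\log n)$; (c) $\gamma>0$ and $G$ is responsive. If $\gamma>0$ and $G$ is $\beta$-responsive, then*

$$\frac{\beta\ln(\beta n/2)}{4h}\ \le\ R_F(n)\ \le\ \frac{2(\alpha\ln n+1+\ln\Lambda_F)}{\beta h}.\tag{3}$$

*In particular, let $G$ be the entropy, Gini or misclassification impurity. Then for every $\gamma>0$ and any number of groups,*

$$R_F(n)\le\frac{16\big((2+\gamma)\ln n+1\big)}{1-2^{-\gamma}}.\tag{4}$$

*Proof.* In Appendix C. □

So GGBS can keep its entropy terms. It suffices to weight the entropy of a node by $\pi_a^{1+\gamma}$ in place of $\pi_a$. For $0<\gamma\le1$, the resulting ratio is $\Theta(\gamma^{-1}\log n)$.

### 2.2 The Exact Ratio of Modified GGBS

Both Modified GGBS and EC² have the form (2) with $\gamma=2$. For this exponent, the lower bound in (1) is asymptotically exact.

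**Theorem 3.** *Fix $K\ge2$ and let $F(x)=|x|^2G(x)$, where $G$ is a responsive impurity function of degree 1. Then*

$$\lim_{n\to\infty}\frac{R_F(n)}{\log_2n}=\frac{3}{4V(F)}.$$

*For Modified GGBS and for EC² we have $V(F)=1$ and, with an implied constant independent of $K$,*

$$\tfrac34\log_2n-\tfrac32\ \le\ R_F(n)\ \le\ \tfrac34\log_2n+O(\log\log n).$$

*Proof.* In Appendix D. □

Since $\frac34\log_2n\approx1.082\ln n$, the bounds stated in [7, 8] are true for all sufficiently small $\pi_{\min}$. The next theorem shows that the cubic degree of both rules is forced if the leading constant is to be optimal.

**Theorem 4.** *Let $F$ be an impurity function of degree $\alpha>1$ such that, for every $\varepsilon>0$, $F(e_1+ye_2)=O(y^{1-\varepsilon})$ as $y\to0$. Then $V(F)\le\min\{1,(\alpha-1)/2\}$, and*

$$\liminf_{n\to\infty}\frac{R_F(n)}{\log_2n}\ \ge\ (1-2^{1-\alpha})\max\Big\{1,\frac2{\alpha-1}\Big\}\ \ge\ \frac34.$$

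*The last inequality is strict unless $\alpha=3$.*

*Proof.* In Appendix E. □

The growth condition holds for every impurity function that is Lipschitz on the simplex, and for weighted entropy. The omitted case $\alpha=1$ has $R_F(4)=\infty$ (Lemma 2).

Theorem 4 also marks the limits of the earlier proof method. For these rules, adaptive submodularity amounts to the requirement that

$$D(u,w):=\frac{F(u+w)-F(u)-F(w)}{|u+w|}\tag{5}$$

be nondecreasing in $u$ and $w$, where $D(0,0)=0$. This forces $V(F)=1$ (Lemma 6), and hence $\alpha\ge3$ under the growth condition. The rules in (4) with $\gamma<2$ are therefore near-optimal without having this property.

## 3 Conclusions

We have characterized the homogeneous, superadditive impurity functions whose greedy trees are within a logarithmic factor of optimal. The classical criteria fail because they give no credit to an uninformative split. Any positive power of the node's probability repairs entropy and the Gini index. Among impurity functions that vanish at least almost linearly, Modified GGBS and EC² have the best leading constant.

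Two questions remain. The lower bounds in Theorems 1, 3 and 4 use unequal costs, and we have not determined the exact constant for equal costs. We also do not know whether an impurity function with a square-root singularity, like the one studied by Kearns and Mansour [17], can improve on $\frac34$.

## Appendix A. Short Review of Tools

An impurity function is nondecreasing, since it is nonnegative and superadditive. Also $F(x)\ge2F(x/2)$, so $\alpha\ge1$. If $u\le tx$ with $t\le1$, then $F(x-u)\ge(1-t)^\alpha F(x)$, and therefore

$$\Delta_x(u)\le\alpha t.\tag{6}$$

From the definition of $\mathrm{sep}$,

$$\mathrm{sep}_{kl}(u)\ge\max\{\rho_k,\rho_l/2\}\qquad\text{if }\rho_k\le1/2.\tag{7}$$

Both $\Delta_x$ and $\mathrm{sep}_{kl}$ are unchanged when $u$ is replaced by $x-u$. For $K=2$, (6) and (7) thus give $\Delta_x(u)\le2\alpha\,\mathrm{sep}_{12}(u)$.

We use three standard facts.

* **Supergradients.** A degree 1 impurity function $G$ is concave and nondecreasing. So for each $x\neq0$ there is $p\ge0$ with $G(z)\le G(x)+p\cdot(z-x)$ for every $z\ge0$ whose support lies in that of $x$.
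* **Hoeffding's lemma.** If $Z$ takes values in an interval of length $\ell$, then $\ln\mathbb Ee^{\lambda Z}\le\lambda\mathbb EZ+\lambda^2\ell^2/8$.
* **Ville's inequality.** A nonnegative supermartingale starting at 1 ever reaches $e^z$ with probability at most $e^{-z}$.

Several of our devices have precedents. Charging the greedy cost to objects along their paths appears in [18]. Following the majority answers in an optimal tree is a common step in this literature, as in [15, 19]. Distracting a greedy rule by a product of irrelevant coordinates is related to the lower bounds of [2, 3, 19]. The use of parity to hide useful queries is folklore.

## Appendix B. Proof of Theorem 1 and Proposition 1

Lemmas 3 and 4 below show that (b) and (c) are equivalent. Lemma 2 gives the lower bound in (1), and shows that $R_F(n)/\log n\to\infty$ if $V(F)=0$. It remains to prove the upper bound in (1).

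For an internal node $a$ of $\widehat T$ and $\theta\in\Theta_a$, let $S_a(\theta)$ be the sum of the gains $\Delta_{a'}(q_{a'})$ over the internal nodes $a'$ on the path of $\theta$ from $a$ downwards. A step of gain $\Delta$ multiplies $F$ by at most $1-\Delta\le e^{-\Delta}$. The last internal node on the path is impure, so its impurity is at least $n^{-\alpha}\min_{k\ne l}F(e_k+e_l)$. Its own gain is at most 1. Hence

$$S_a(\theta)\le1+\alpha\ln n+\ln\Lambda_F,$$

and Lemma 1 with $\varepsilon=0$ completes the proof. □

For later use we state Lemma 1 in a more general form. For $0\le\varepsilon<1$, define $V_\varepsilon(F)$ as in Definition 2, but summing only over internal nodes with $\pi_b\ge\varepsilon$. Thus $V_0=V$.

**Lemma 1.** *Suppose that $\mathbb E[S_a(\theta)\mid\theta\in E]\le B$ for every internal node $a$ of $\widehat T$ and every nonempty $E\subseteq\Theta_a$ of probability at least $\varepsilon\pi_a$. Then $V_\varepsilon(F)\,c_{\rm avg}(\widehat T)\le B\,c_{\rm avg}(T^*)$.*

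*Proof.* For internal nodes $a$ of $\widehat T$ and $b$ of $T^*$, let $\pi_{ab}$ be the probability of $\Theta_a\cap\Theta_b$. Write $a\sim b$ if $\pi_{ab}\ge\varepsilon\pi_a$. The tree $T^*$ identifies the group in the problem conditioned on $\Theta_a$, so

$$\sum_{b:\,a\sim b}\pi_{ab}\Delta_a(q_b)\ge V_\varepsilon(F)\,\pi_a.$$

The greedy choice gives $c(q_a)\Delta_a(q_b)\le c(q_b)\Delta_a(q_a)$. This also holds if $q_b$ does not split $\Theta_a$, since its gain is then zero. Multiplying the display by $c(q_a)$ and summing over $a$,

$$V_\varepsilon(F)\,c_{\rm avg}(\widehat T)\le\sum_bc(q_b)\sum_{a:\,a\sim b}\pi_{ab}\Delta_a(q_a).$$

Fix $b$, and let $a_1,a_2,\dots$ be the highest nodes of $\widehat T$ with $a_i\sim b$. Their subtrees are disjoint and contain every $a\sim b$. The subtree of $a_i$ contributes at most $\pi_{a_ib}\,\mathbb E[S_{a_i}\mid\Theta_{a_i}\cap\Theta_b]\le B\pi_{a_ib}$ to the inner sum, and nothing if $\pi_{a_ib}=0$. So the inner sum is at most $B\pi_b$. □

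**Lemma 2.** *If $\alpha=1$, then $V(F)=0$ and $R_F(4)=\infty$. If $\alpha>1$, then $\liminf R_F(n)/\log_2n\ge h/V(F)$, read as $\infty$ when $V(F)=0$.*

*Proof.* Let $\alpha=1$. Take the four objects $\{0,1\}^2$ with the uniform prior, grouped by parity. The two coordinate queries identify the group and each has gain $h=0$, so $V(F)=0$. Give them cost $\eta$, and add the parity query at cost 1. The greedy algorithm pays 1, while the optimum pays at most $2\eta$.

Let $\alpha>1$. Take any problem, with least prior $\pi_0$, and any tree $T$ of depth $d$ that identifies the group. Let $W$ be its sum in Definition 2. Give each query $q$ the cost $\Delta_{\rm root}(q)+\eta$, where $\eta>0$. Attach to the unknown object $L=\lfloor\log_2(n\pi_0)\rfloor$ independent fair coins, which do not affect its group, and let each coin be a query of cost $h$. The new problem has $\pi_{\min}\ge1/n$.

At a node reached by asking only coins, the posterior of the original object is unchanged. The node is therefore impure, and each original query has gain-to-cost ratio below 1. Each unasked coin has ratio exactly 1. So the greedy algorithm asks all the coins and pays at least $hL$, whereas $T$ costs at most $W+\eta d$. Thus

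$$R_F(n)\ge\frac{h\lfloor\log_2(n\pi_0)\rfloor}{W+\eta d}.\tag{8}$$

Let $n\to\infty$, then $\eta\to0$, and take the infimum over $W$. □

**Lemma 3.** *Condition (c) implies $V(F)\ge\mu^2/4$.*

*Proof.* Take a problem with root vector $x$ and a tree that identifies the group. Let $k,l$ be the groups given by (c). Call an answer to a query *usual* if at least half the mass of the whole group $k$ gives it, fixing one answer in case of a tie. Follow usual answers from the root. Stop at the first node $a$ that is a leaf or is reached by less than half the mass of group $k$.

For the $j$th query on this path, let $s_j\le1/2$ and $t_j$ be the fractions of the whole groups $k$ and $l$ that give the unusual answer. If less than half of group $k$ reaches $a$, then $\sum_js_j\ge1/2$. Otherwise $a$ is a leaf containing objects of group $k$. No object of group $l$ then reaches it, so $\sum_jt_j\ge1$.

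In either case, (7) shows that the values of $\mathrm{sep}_{kl}$ along the path sum to at least $1/2$. The root gains therefore sum to at least $\mu/2$. Each node before $a$ has probability at least $x_k/2\ge\mu/2$, which gives the bound. □

**Lemma 4.** *If $V(F)>0$, then (c) holds with $\mu=V(F)/(6K^2)$.*

*Proof.* Fix an impure $x$ with $|x|=1$. We first show that a few copies of any one split can be coupled so as to tell two groups apart with certainty.

Let $u$ be a split with $\sigma=\mathrm{sep}_{kl}(u)>0$, and let $J$ be the least even integer at least $4/\sigma$. Then $4\le J\le6/\sigma$. We construct $J$ random bits, with a law depending on the group, such that:

* in each nonempty group $i$, every bit equals 1 with probability $\rho_i=u_i/x_i$;
* no bit string is possible in both group $k$ and group $l$.

In group $i$, draw a number $N_i\in\{0,\dots,J\}$ with mean $J\rho_i$, and place $N_i$ ones uniformly at random. This gives the first property. For the second, it suffices that $N_k$ and $N_l$ have disjoint supports.

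If one of $\rho_k,\rho_l$ lies in $[1/J,1-1/J]$, support its count on $\{1,J-1\}$ and the other count on $\{0,J\}$. Otherwise each of them is at distance less than $1/J$ from 0 or 1. They are not near the same endpoint, since that would give $\sigma<2/J$. So we can use the supports $\{0,1\}$ and $\{J-1,J\}$.

Now number the nonempty groups so that $x_1\ge x_2\ge\cdots$. For $k<l$, let $\mu_{kl}$ be the infimum of $\Delta_x(u)/\mathrm{sep}_{kl}(u)$ over splits with $\mathrm{sep}_{kl}(u)>0$. Taking $u=x_ke_k$ shows that $\mu_{kl}\le1$. For each pair, choose a split within $\eta$ of this infimum and build its block of bits. Make the blocks independent given the group.

Let the objects be the outcomes of positive probability, each consisting of a group drawn from $x$ and all the blocks. Let the bits be the queries. Reading the block of $(k,l)$ has total root gain at most $6(\mu_{kl}+\eta)$, and rules out at least one of the groups $k,l$.

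Identify the group by a tournament. Start with group 1 as the candidate. For $l=2,3,\dots$, read the block of the current candidate and $l$, discard one of the two that is ruled out, and keep the other. The true group is never discarded. An object of group $i$ takes part in fewer than $K$ matches $(k,l)$. Each has $k\le i$, and so $x_i\le x_k$. Therefore

$$V(F)\le6K^2\Big(\max_{k<l}x_k\mu_{kl}+\eta\Big).$$

Letting $\eta\to0$, some pair has $x_k\mu_{kl}\ge\mu$. Both factors are at most 1, so both are at least $\mu$. □

*Proof of Proposition 1.* We use two groups and unnormalized masses. Group 1 is a single object of mass 1. The queries are the singletons of group 2, and the whole of group 2 at cost 1. Let $g$ be the infimum, over $0<y\le1$, of the gain of splitting $(y/2)e_2$ off $e_1+ye_2$.

If $g=0$, choose $y$ for which this gain is below $\eta$. Give group 2 two objects of mass $y/2$, with singleton costs $\eta$. The greedy algorithm pays 1 and the optimum at most $2\eta$, so the ratio is unbounded already for $M=3$.

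If $g>0$, give group 2 the masses $2^{-1},2^{-2},\dots,2^{-(M-2)},2^{-(M-2)}$, with singleton costs $g/2$. In any nonempty subset of these objects, the heaviest has at least half the mass, so its singleton has gain at least $g$. The greedy algorithm thus asks all $M-1$ singletons on the object of group 1. Its expected cost is at least $g(M-1)/4$, while the optimum is at most 1. □

## Appendix C. Proof of Theorem 2

Lemma 5 below and (1) give the upper bound in (3), so (c) implies (a). Clearly (a) implies (b). We show that (b) implies (c), and then prove the remaining bounds.

*The case $\gamma=0$.* Here we extend the failure shown in [7] to every $G$. Take a supergradient $p$ at $x=e_1+e_2$. Since $p\cdot x\ge G(2x)-G(x)>0$, we may assume $p_1>0$. The concave function $t\mapsto G(te_1+e_2)$ then has its unique maximum on $[0,1]$ at $t=1$, and so is strictly increasing there.

Take objects $(i,b,j)$ with group $i\in\{1,2\}$, bit $b\in\{0,1\}$ and index $j\in\{1,\dots,J\}$, under the uniform prior. Two *bit queries* return $b$ and $b+i\bmod2$, and together identify the group. For each $j$, an *index query* asks whether the object is in group 1 and has index $j$.

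At an impure node reached by index queries alone, the bit queries have gain $h=0$, while the unasked index queries have positive gain. So the greedy algorithm asks all $J$ index queries on group 2. Hence $R_F^{\rm eq}(4J)\ge J/4$.

*The case where $\gamma>0$ and $G$ is not responsive.* Fix an integer $J\ge2$ and $0<\beta<h/(\alpha J)$. Choose $x=x_ke_k+w$ that violates Definition 3 for this $\beta$, so that $F(x+w)\le(1+\beta)^\alpha F(x)$.

Build a problem whose root vector is proportional to $x+w$. Group $k$ is one object, and each group $l$ with $w_l>0$ has two objects of mass $w_l$. The queries are the singletons outside group $k$. There are fewer than $2K$ of them, and they identify the group. Removing any one of these objects leaves a vector at least $x$, so each query has gain at most $1-(1+\beta)^{-\alpha}\le\alpha\beta<h/J$.

Attach $L$ independent fair dice with $J$ faces, and add all queries "does die $i$ show face $j$?". Suppose that only such queries have been asked and some die is undetermined. That die offers a split $\rho x_a$ with $1/J\le\rho\le1/2$, whose gain is at least $h/J$ by (9) below. So the greedy algorithm determines every die first.

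Given the other dice, the faces of any one die are tried in a fixed order, which takes at least $J/2$ queries on average. We may take $L=\log_Jn-O(1)$, so

$$\liminf_{n\to\infty}\frac{R_F^{\rm eq}(n)}{\ln n}\ge\frac{J}{4K\ln J}.$$

Since $J$ was arbitrary, (b) fails.

*The lower bound in (3).* We may assume $J=\lfloor\beta n/2\rfloor\ge1$. Use the objects $(i,b,j)$ again, with total mass $\beta$ spread uniformly over group 1 and $1-\beta$ over group 2. The bit queries cost $h+\eta$, and the index queries cost $\beta/J,\beta/(J-1),\dots,\beta/1$.

Suppose only index queries have been asked and $j$ indices remain in group 1. Let $w$ be the group 1 part of the current vector $x$, and let $p$ be a supergradient at $x$. Responsiveness gives $p\cdot w\ge\beta G(x)$. All remaining index queries have the same gain, which is at least

$$1-\frac{G(x-w/j)}{G(x)}\ge\frac{p\cdot w}{jG(x)}\ge\frac\beta j.$$

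The bit queries have gain $h$. By induction, the greedy algorithm asks all the index queries on group 2, cheapest first. It pays at least $(1-\beta)\beta\ln(J+1)$, while the optimum pays at most $2(h+\eta)$. Let $\eta\to0$.

*The bound (4).* All three impurities are $\frac18$-responsive. To check this, let $|x|=1$ and $y=|w|\le1/8$.

* The misclassification impurity $|x|-\max_kx_k$ doubles when $w$ is added.
* For the Gini impurity, $P(x+w)\ge2P(x)$, so $G(x+w)\ge\frac{16}9G(x)$.
* For entropy, $\ln\frac{1+y}{1-y}\ge\frac43\ln\frac1{1-y}$ and $2\ln\frac{1+y}{2w_l}\ge\frac43\ln\frac1{w_l}$. So every term grows by a factor of at least $\frac43$.

After discarding empty groups we have $K\le n$, and $\Lambda_F\le\max\{1,\ln K\}\le n$. Substituting in (3) gives (4). □

**Lemma 5.** *Let $F$ be as in (2) with $\gamma>0$. Let $x$ be impure with $|x|=1$, and let $p$ be a supergradient of $G$ at $x$. Then*

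$$\Delta_x(u)\ge h\max\Big\{|u|,\ \frac{p\cdot u}{G(x)}\Big\}\qquad\text{whenever }|u|\le1/2.\tag{9}$$

*If $G$ is $\beta$-responsive, then $V(F)\ge\beta h/2$.*

*Proof.* Put $\rho=|u|$ and $t=G(x-u)/G(x)$. Superadditivity gives $G(u)\le(1-t)G(x)$, so

$$\Delta_x(u)\ge(1-t)(1-\rho^\gamma)+t\big(1-(1-\rho)^\gamma\big).$$

The first term is at least $h(1-t)\ge h\,p\cdot u/G(x)$. Since $\rho\le1-\rho$, the whole expression is also at least $1-(1-\rho)^\gamma\ge1-2^{-\gamma\rho}\ge h\rho$, where the last step uses concavity in $\rho$. This proves (9).

Now take a problem with root vector $x$ and a tree that identifies the group. At each node follow an answer whose prior probability is at least $1/2$. Stop at the first node $a$ that is a leaf or has $\pi_a<1-\beta$. Let $u_1,u_2,\dots$ be the mass vectors, in the whole problem, of the answers not followed.

If $\pi_a<1-\beta$, then $\sum_j|u_j|\ge\beta$. Otherwise $a$ is a leaf in some group $k$ with $x_k\ge1-\beta$. With $w=x-x_ke_k$ we then have $\sum_ju_j\ge w$, and so

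$$\sum_jp\cdot u_j\ge p\cdot w\ge G(x+w)-G(x)\ge\beta G(x).$$

By (9), the root gains on the path sum to at least $\beta h$ in both cases. Each node before $a$ has probability at least $1/2$. □

## Appendix D. Proof of Theorem 3

Here $h=3/4$, and $V(F)>0$ by Lemma 5. Lemma 2 gives the asymptotic lower bound. The bound $\frac34\log_2n-\frac32$ follows from (8), applied to two equally likely objects and one query.

For the upper bound, put

$$C=\frac3{4\ln2}=1.0820\ldots,\qquad\lambda=\frac C{30}.$$

Fix an internal node $a$ of $\widehat T$ and draw $\theta$ from the posterior at $a$. Let $a=a_0,a_1,\dots$ be its path, with gains $\Delta_0,\Delta_1,\dots$, and define

$$Y_j=\exp\Big(\frac{\Delta_0+\dots+\Delta_{j-1}}{30}\Big)\Big(\frac{G(x_{a_j})}{G(x_a)}\Big)^\lambda.$$

The process is zero at the leaf and stays zero afterwards.

At an internal node, let $s$ and $1-s$ be the conditional probabilities of the children. Let $t_1,t_2$ be their values of $G$ divided by that of the node. Then $t_1+t_2\le1$, and the gain is $1-s^2t_1-(1-s)^2t_2$. By Lemma 7 below, $Y_j$ is a supermartingale.

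At the last internal node of the path, $G(x_{a_j})/G(x_a)\ge1/(\Lambda_Gn)$, and the earlier gains sum to at least $S_a-1$. Ville's inequality therefore gives, for $z\ge0$,

$$\Pr\big(S_a\ge1+C\ln(\Lambda_Gn)+30z\ \big|\ \theta\in\Theta_a\big)\le e^{-z}.$$

Condition further on a set $E\subseteq\Theta_a$ of probability at least $\varepsilon\pi_a$. The tail bound becomes $\min\{1,e^{-z}/\varepsilon\}$, whose integral over $z\ge0$ is $1+\ln(1/\varepsilon)$. Lemma 1 now yields

$$V_\varepsilon(F)\,R_F(n)\le\tfrac34\log_2n+C\ln\Lambda_G+31+30\ln(1/\varepsilon).\tag{10}$$

Take $\varepsilon=1/\ln n$. By Lemma 6, $V_\varepsilon(F)\to V(F)$, which proves the first claim.

For the two particular rules, we check that the function $D$ in (5) is nondecreasing. This is the adaptive submodularity proved in [7, 8], and we include short proofs. Write $x=u+w$ and $z_k=|x|-x_k$. For Modified GGBS,

$$\frac{D(u,w)}3=|u||w|-\sum_k\frac{x_k}{|x|}u_kw_k=\sum_{k\ne l}u_kw_l+\sum_k\frac{u_kw_kz_k}{u_k+w_k+z_k}.$$

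The middle expression is the criterion of [8]. Each fraction on the right is nondecreasing in its three arguments. For EC²,

$$D(u,w)=\sum_{k\ne l}u_kw_l+|w|\frac{P(u)}{|x|}+\frac{|u|}{|x|}P(w).$$

The first and last terms are nondecreasing in $u$. So is the second, because $P(u)\le|u|(|u|-u_k)\le|x|\,\partial P(u)/\partial u_k$. The same holds for $w$ by symmetry.

Lemma 6 thus gives $V(F)=1$ and $V_\varepsilon(F)\ge1-\varepsilon^2$ for both rules. Both also have $\Lambda_G\le1$ for every $K$. Hence (10) with $\varepsilon=1/\ln n$ gives $R_F(n)\le\frac34\log_2n+O(\log\log n)$, uniformly in $K$. □

**Lemma 6.** *Every impurity function satisfies $V(F)-\alpha K\varepsilon\le V_\varepsilon(F)\le V(F)$. If $D$ is nondecreasing, then $V(F)=1$. If in addition $F=|x|^2G$ with $G$ an impurity function of degree 1, then $V_\varepsilon(F)\ge1-\varepsilon^2$.*

*Proof.* The inequality $V_\varepsilon\le V$ is immediate. Take a problem with root vector $x$ and a tree that identifies the group. Cut the tree at the first nodes with $\pi_b<\varepsilon$.

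At each such node $b$, finish by asking, for every nonempty group $k$, the new query consisting of the objects of group $k$ in $\Theta_b$. By (6), its root gain is at most $\alpha\pi_b^k/x_k$. These queries add at most

$$\sum_b\varepsilon\sum_k\alpha\,\frac{\pi_b^k}{x_k}\le\alpha K\varepsilon$$

to the sum in Definition 2. This proves the first claim.

If $D$ is nondecreasing, then at each internal node $b$, with children $b'$ and $b''$,

$$F(x_b)-F(x_{b'})-F(x_{b''})=\pi_bD(x_{b'},x_{b''})\le\pi_bF(x)\Delta_{\rm root}(q_b).$$

Sum over the internal nodes of the cut tree. The left side telescopes to $F(x)$ minus the total impurity of its leaves. For $\varepsilon=0$ all leaves are pure, so $V(F)\ge1$.

For $F=|x|^2G$ and general $\varepsilon$, each impure leaf $b$ has $F(x_b)\le\varepsilon^2G(x_b)$. By superadditivity these values sum to at most $\varepsilon^2G(x)=\varepsilon^2F(x)$, which proves the last claim. □

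**Lemma 7.** *Let $0\le s\le1$ and $t_1,t_2\ge0$ with $t_1+t_2\le1$. Put $\Delta=1-s^2t_1-(1-s)^2t_2$. Then*

$$st_1^\lambda+(1-s)t_2^\lambda\le e^{-\Delta/30}.$$

*Proof.* We may assume that the left side is positive. We must show that

$$\Phi:=\Delta+30\ln\big(st_1^\lambda+(1-s)t_2^\lambda\big)\le0.$$

Multiplying a pair $(t_1,t_2)$ of sum 1 by $r\in(0,1]$ increases $\Phi$ by at most $(1-r)+C\ln r\le0$. So we may assume $t_1+t_2=1$, and by symmetry that $\tau:=t_2\le1/2$.

*Case 1: $\tau\ge1/4$.* Put $\xi=2s-1$ and $\nu=1-2\tau\in[0,\frac12]$. Let $\ell=\frac12\ln(t_1/t_2)=\operatorname{artanh}\nu$. By convexity, $\nu\le\ell\le\nu\ln3$. Direct expansion gives

$$4\Delta=3-\xi^2-2\xi\nu$$

and

$$s\ln t_1+(1-s)\ln t_2=-\ln2+\tfrac12\ln(1-\nu^2)+\xi\ell\le-\ln2-\tfrac12\nu^2+\xi\ell.$$

Apply Hoeffding's lemma to the variable that equals $\ln t_1$ with probability $s$ and $\ln t_2$ otherwise. Its range has length $2\ell$. Since $4C\ln2=3$,

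$$\begin{aligned}4\Phi&\le-\xi^2+2\xi(2C\ell-\nu)-2C\nu^2+\frac{C^2\ell^2}{15}\\&\le(2C\ell-\nu)^2-2C\nu^2+\frac{C^2\ell^2}{15}\\&\le\Big[(2C\ln3-1)^2-2C+\frac{(C\ln3)^2}{15}\Big]\nu^2\\&\le(1.90-2.16+0.10)\,\nu^2\le0.\end{aligned}$$

*Case 2: $\tau\le1/4$.* Put $\sigma=1-s$ and $\psi=\ln((1-\tau)/\tau)$, with $\psi=\infty$ if $\tau=0$. Then $\Delta=\tau+2\sigma(1-\tau)-\sigma^2$, and

$$st_1^\lambda+(1-s)t_2^\lambda=(1-\tau)^\lambda\big[1-\sigma(1-e^{-C\psi/30})\big].$$

The function $\psi$ is convex in $\tau$ on $(0,\frac12]$. Its tangent at $\tau=1/5$ gives

$$C\psi\ge\tfrac32+\tfrac{25}4C\big(\tfrac15-\tau\big)\ge B:=2.85-6.8\tau.$$

Since $0\le B\le2.85$, we have $30(1-e^{-B/30})\ge B-B^2/60\ge0.95B$. Using $\ln(1-z)\le-z$,

$$\Phi\le\tau+C\ln(1-\tau)+2\sigma(1-\tau-0.475B)-\sigma^2.$$

For $\tau\le1/4$ we have $1-\tau-0.475B=2.23\tau-0.35375\le0.82\tau$. The last two terms are therefore at most $(0.82\tau)^2\le0.68\tau^2$. As $\ln(1-\tau)\le-\tau-\tau^2/2$ and $C\ge1.08$,

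$$\Phi\le-0.08\tau+0.14\tau^2\le0.\qquad\square$$
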